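# Signing In Everywhere: The Exact Power of Reparameterized Sparse Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Reparameterization helps sparse networks learn their signs, but it provably cannot train a neuron with one input from every initialization. This has been taken as evidence that dense training cannot be replaced. We ask for which masks the obstruction is real. For bias-free ReLU networks of any depth under the squared loss, it occurs only if the first layer has a single weight. For every other mask, we determine how far a reparameterized gradient flow can lower the loss: to the lowest value that is not behind a loss barrier. One reparameterization, fixed before the target and the initialization are drawn, comes within $\varepsilon$ of this value with probability $1-\varepsilon$. It adds no parameter and moves no weight by more than $\varepsilon$. From initializations worse than the zero predictor, the value is the global optimum of the mask. The general construction is not efficient, and we show that coupling different neurons is necessary.

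## 1 Introduction

Sparse networks that are pruned at initialization (PaI) usually perform worse than those obtained by dense-to-sparse training. Gadhikar et al. (2025) trace this gap to parameter signs. Their method *Sign-In* writes each weight as a product of two parameters, which enables additional sign flips without changing the function class.

They also prove a limitation. The network $a\sigma(wz)$ cannot learn $\sigma(z)$ from $w<0$, however its two weights are reparameterized (their Theorem 5.4). They conclude that reparameterization alone will not make dense training obsolete. The theorem, however, concerns one mask. This leads to our question:

*Which masks does the impossibility extend to, and what is the best that a reparameterization can do on the others?*

There are reasons to expect a negative answer for many masks. A smooth change of coordinates preserves every spurious local minimum. It has to be chosen without knowing the target. Moreover, gradient flow can never raise the loss, and a very sparse network has no spare neurons with which to explore.

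As we show, none of these is an obstruction. By adjusting the scale of its output layer, a network can try out sign patterns while its loss stays almost constant. A fixed change of coordinates can make gradient flow carry out this search and remember the outcome.

**Contributions** 1) For every mask with at least two first-layer weights, we identify the lowest loss that reparameterized training can reach. 2) We construct one reparameterization that nearly attains it over any given distribution of targets and initializations. It therefore competes with reparameterizations that know the target. 3) We deduce that the known impossibility holds exactly for masks with one first-layer weight. 4) We give a problem with $k$ neurons on which every neuronwise reparameterization succeeds with probability at most $2^{-k}$, while one that acts on pairs of neurons always succeeds.

## 2 Related Work

**Signs in sparse training** Zhou et al. (2019) found that signs carry much of the information in a lottery ticket. Gadhikar and Burkholz (2024) introduced the single neuron testbed for sign learning, and Nurisso et al. (2024) showed that conservation laws can freeze signs. *Sign-In* and HAM (Jacobs et al., 2026) provably recover an additional sign case of the testbed. Both act on each weight separately. We consider all reparameterizations, masks and depths.

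**Descent paths** Closest to our landscape argument are Safran and Shamir (2016). For fully connected networks that start worse than the zero predictor, they rescale the output layer to turn a path to the optimum into a decreasing one. We borrow this rescaling. Their path is built from the loss and its minimizer, and they do not claim that a training method finds it. Our flow has to find such a path without knowing either.

**Choosing the geometry** Commuting reparameterizations induce mirror flows (Li et al., 2022). More generally, away from equilibria, any flow that strictly decreases a given loss is its gradient flow in some metric (Bárta et al., 2012; Shoji et al., 2024). That metric depends on the loss. Chen (2023) obtains global convergence from an adapted metric under overparameterization and a rank condition. Flennerhag et al. (2020) learn a warp for a distribution of tasks. We determine what a fixed warp of a ReLU network can achieve at best.

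**Universality of training** Abbe and Sandon (2020), Abbe et al. (2021) and Welper (2020) design networks on which gradient descent emulates a given algorithm. We take the idea of emulation from them. In our setting the network is prescribed, no parameter is added, and the loss must decrease continuously. Our small but steep perturbations of the identity resemble the corrugations of Nash (1954).

## 3 Loss Barriers Limit Every Reparameterization

**Sparse network setting** Let $f_\theta$ be a layered network with activation $\sigma=\max\{\cdot,0\}$, no biases, at least one hidden layer and a scalar linear output. Its mask leaves $N$ weights, each on a path from an input to the output. We write $\theta=(w,a)$, where $a$ is the output layer, and $s*\theta=(w,sa)$.

The input distribution $\mu$ has a finite second moment and satisfies $\mu(v\cdot z>0)>0$ for all $v\neq0$. It may be Gaussian or finitely supported. A target is any $y\in L^2(\mu)$, with loss
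$$L_y(\theta)=\tfrac12\|f_\theta-y\|_{L^2(\mu)}^2 .$$
In particular, $L_y(0)$ is the loss of the zero predictor.

A *reparameterization* is a $C^1$ map $g$ from a Riemannian manifold to $\mathbb R^N$. Training follows
$$\dot\xi_t\in-Dg(\xi_t)^\top\partial L_y(\theta_t),\qquad \theta_t=g(\xi_t),\tag{1}$$
where $\partial$ is the Clarke subdifferential. Solutions are maximal and locally absolutely continuous. They need not be unique, and our statements cover all of them. By Lemma A.1,
$$\tfrac{d}{dt}L_y(\theta_t)=-|\dot\xi_t|^2\quad\text{for almost all }t.\tag{2}$$

**The floor of an initialization** Consider the continuous paths that start at $\theta_0$ and afterwards have loss strictly below $L_y(\theta_0)$. The *floor* $L_y^\downarrow(\theta_0)$ is the infimum of $L_y$ over $\theta_0$ and all points of these paths.

**Proposition 3.1 (No reparameterization passes a barrier).** *For every reparameterization, even one that depends on $y$ and $\theta_0$, we have $L_y(\theta_t)\ge L_y^\downarrow(\theta_0)$ for all $t$.*

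Proof. By Eq. (2), the trajectory is constant while its loss equals $L_y(\theta_0)$. Afterwards, it is one of the paths above. $\square$

The same proof allows finitely many resets that preserve $\theta_t$, as used in *Sign-In*.

If $L_y(\theta_0)>L_y(0)$, the floor equals $\inf L_y$. Indeed, we can shrink $a$ to zero, change $w$, and grow $a$ again to reach any point of loss at most $L_y(0)$. Convexity in $a$ keeps the loss below its initial value.

**An obstruction without a barrier** The impossibility result of Gadhikar et al. (2025) is thus not explained by a barrier. Their argument extends as follows.

**Proposition 3.2 (One first-layer weight).** *Suppose the first layer has a single weight $w_1$, attached to $z_1$. Let $y=\sigma(z_1)$ and start from $w_1<0$. Under every reparameterization, $L_y(\theta_t)\ge L_y(0)>0=\inf L_y$ for all $t$.*

Proof. The network has the form $A\sigma(w_1z_1)$, where $A$ is a locally Lipschitz function of the other weights. For $w_1<0$,
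$$L_y=L_y(0)+\tfrac12A^2w_1^2\|\sigma(-z_1)\|^2 .$$
Hence $|\dot w_1|\le C|w_1|$ on compact time intervals, as long as $w_1<0$. By Grönwall's inequality, $w_1$ never reaches zero. $\square$

## 4 One Reparameterization Reaches the Limit

We call a pair $(y,\theta_0)$ *nondegenerate* if
$$L_y(\theta_0)\ne L_y(0)\qquad\text{and}\qquad a_0\cdot\nabla_aL_y(\theta_0)\neq0 .$$
If $f_\theta\ne0$, this fails at $s*\theta$ for at most two values $s\ne0$. An initialization that has a density and is independent of $y$ is therefore almost surely nondegenerate, unless the initial network is the zero function. Every pair with $L_y(\theta_0)>L_y(0)$ is nondegenerate, since $a\cdot\nabla_aL_y=\frac12\|f_\theta\|^2+L_y(\theta)-L_y(0)$.

**Theorem 4.1 (Barriers are the only obstruction).** *Suppose the first layer has at least two weights. Let $P$ be any Borel probability distribution on nondegenerate pairs, and let $\varepsilon>0$. There exist a $C^\infty$ diffeomorphism $g$ of $\mathbb R^N$ and a compact set $\mathcal K$ with $P(\mathcal K)>1-\varepsilon$ such that:*

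*a) $g$ is the identity outside a compact set, and $\sup_\xi|g(\xi)-\xi|<\varepsilon$.*

*b) For all $(y,\theta_0)\in\mathcal K$, we have $g(\theta_0)=\theta_0$, and every solution of Eq. (1) in the Euclidean metric with $\xi_0=\theta_0$ satisfies, from some finite time on,*
$$L_y^\downarrow(\theta_0)\le L_y(\theta_t)<L_y^\downarrow(\theta_0)+\varepsilon .$$

Proof. The full proof is in Appendices A to D. It has four steps. a) Up to the output sign, any two nonzero networks are connected through nonzero networks. b) An algorithm that sees only gradient directions can explore these connections at an arbitrarily small expense of loss, and return to the best one. c) Its decisions can be drawn as a finite tree in weight space, so that the current position serves as its memory. d) Thin walls, created by $g$, confine the flow to the correct branch. $\square$

The map $g$ depends on the mask, $\mu$, $P$ and $\varepsilon$. It does not depend on the pair that is drawn. For example, $P$ may draw an independent Gaussian teacher and student. Together with Proposition 3.2, the theorem answers our question.

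**Corollary 4.2 (Range of the impossibility).** *For a given mask, the following are equivalent.*

*a) The first layer has at least two weights.*

*b) For every $\varepsilon>0$ and every $P$ with $L_y(\theta_0)>L_y(0)$ almost surely, some reparameterization trains the mask to loss below $\inf L_y+\varepsilon$ with probability at least $1-\varepsilon$.*

In this case, no dense-to-sparse method that ends on the same mask can improve the loss by more than $\varepsilon$. For a nonzero network, the condition $L_y(\theta_0)>L_y(0)$ holds for at least one of the output layers $\pm a_0$, and for both once $a_0$ is scaled up enough.

**Remark 4.3.** The level $L_y(0)$ is sharp. Take one neuron with $\mu$ uniform on $\{\pm e_1,\pm e_2\}$, the target $y=2\sigma(z_1)-\sigma(-z_1)$, and $w_0=(-1,0)$, $a_0=-t$ with $0<t<1$. Then $8L_y(\theta_0)=4+(1-t)^2$, which tends to $8L_y(0)=5$ as $t\to0$. Below this level, $a$ cannot vanish. The floor is therefore $4/8$, while the optimum is $1/8$.

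**Finite samples** The construction also works without exact population gradients.

**Corollary 4.4.** *The map $g$ of Theorem 4.1 can be chosen with the following property. Fix $(y,\theta_0)\in\mathcal K$ and train on the mean squared error of $n$ i.i.d. samples, whose labels may have independent centered noise of finite variance. Almost surely, for all large $n$, every solution reaches a point with $L_y<L_y^\downarrow(\theta_0)+\varepsilon$.*

The proof is in Appendix E.

**Computational cost** The map $g$ encodes an exhaustive search and has large derivatives. We give no useful bound on its description length, the training time or the sample size. The theorem shows that a general impossibility result for PaI has to restrict the cost or the form of the reparameterization. We turn to one such restriction next.

## 5 Neurons Have to Be Coupled

We call a reparameterization *neuronwise* if it is a product of separate reparameterizations of the hidden neurons. This includes *Sign-In*.

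Consider $k$ copies of the single neuron testbed, with $k$ even:
$$f_\theta=\sum_{j=1}^k a_j\sigma(w_jz_j),\qquad y=\sum_{j=1}^k\tilde a_j\sigma(\tilde w_jz_j).$$
The input is uniform on $\{\pm e_1,\dots,\pm e_k\}$. The teacher has $\tilde a_j,\tilde w_j\in\{\pm1\}$, and the student starts from a balanced initialization $a_j,w_j\in\{\pm2\}$.

**Theorem 5.1 (Pairs beat single neurons).** *a) For every teacher and uniformly random initial signs, any neuronwise reparameterization converges to zero loss with probability at most $2^{-k}$.*

*b) There is a diffeomorphism of $\mathbb R^4$, independent of $k$, that converges to zero loss for all teachers and all initial signs when applied to each of $k/2$ disjoint pairs of neurons.*

Proof. We have $4kL_y=\sum_j\ell_j$, where
$$\ell_j=\big(a_j\sigma(\tilde w_jw_j)-\tilde a_j\big)^2+a_j^2\sigma(-\tilde w_jw_j)^2 .$$
The flow thus decouples over the blocks of the reparameterization.

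a) If $\tilde w_jw_j<0$ initially, the proof of Proposition 3.2 gives $\ell_j\ge1$ forever. No neuron starts this way with probability $2^{-k}$.

b) Initially $\ell_j\ge9$, whereas the zero predictor has $\ell_j=1$. Apply Theorem 4.1 to $k=2$, with $P$ uniform on the $256$ pairs of teacher and initialization and $\varepsilon<1/256$. Then $\mathcal K$ contains all these pairs. Hence every neuron eventually has $\ell_j<1/4$. From then on, $\tilde w_jw_j>0$ and $|a_jw_j|>1/2$, so
$$|\nabla\ell_j|^2=4(a_j^2+w_j^2)\ell_j\ge4\ell_j .$$
Since $Dg$ has a bounded inverse, Eq. (2) gives exponential decay of the loss. $\square$

In this example, the cost of evaluating the reparameterization is linear in $k$.

## 6 Conclusion

Apart from masks with one first-layer weight, loss barriers are the only limit of reparameterized sparse training from nondegenerate initializations. Above the loss of the zero predictor there are no barriers, so a fixed change of coordinates can in principle replace the dense phase. It cannot always do so by treating each neuron separately. Whether a cheap reparameterization that couples neurons can close the gap for PaI in practice remains open.

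## A The Loss Landscape

**Lemma A.1 (Regularity).**

*a) The map $(y,\theta)\mapsto\partial L_y(\theta)$ is locally bounded and has a closed graph. The $a$-component of every subgradient is the continuous function $\nabla_aL_y(\theta)$.*

*b) Along an absolutely continuous curve, for almost all $t$, we have $\frac d{dt}L_y(\theta_t)=p\cdot\dot\theta_t$ for all $p\in\partial L_y(\theta_t)$.*

*c) For almost all $w$, the set $\partial L_y(w,a)$ is a single gradient for all $y$ and $a$. We call such points regular.*

Proof. a) Locally in $\theta$, the map $f_\theta(z)$ is $C|z|$-Lipschitz. Hence $L_y-L_{y'}$ is locally $C\|y-y'\|$-Lipschitz, and the first claim follows from the corresponding property for fixed $y$. The second holds because subgradients are convex combinations of limits of gradients.

b) The chain rule holds for locally Lipschitz semialgebraic functions (Davis et al., 2020, Theorem 5.8), and thus for the loss at each input $z$. Every subgradient of $L_y$ is an average of subgradients of these losses (Clarke, 1983, Theorem 2.7.2). Fubini's theorem gives the claim.

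c) For fixed $z$, the last hidden layer is polynomial in the weights near almost every $w$. By Fubini's theorem, almost every $w$ has this property for $\mu$-almost all $z$. On this set, dominated convergence shows that $\nabla L_y$ exists and is relatively continuous. Null sets can be ignored when taking limits of gradients (Clarke, 1983, Theorem 2.5.1). $\square$

From now on, the first layer has at least two weights. In particular, $N\ge3$. Let $\mathcal A=\{\theta:f_\theta\ne0\}$.

**Lemma A.2 (Nonzero networks are connected up to sign).** *The set $\mathcal A^+=\{\theta:\mu(f_\theta>0)>0\}$ is path connected, and $\mathcal A=\mathcal A^+\cup((-1)*\mathcal A^+)$.*

Proof. Start in $\mathcal A^+$ and increase the output weights until they are positive. Do the same in each preceding layer except the first. Hidden activations are nonnegative and all later weights are already positive, so $f_\theta(z)$ never decreases for any $z$.

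Once all weights above the first layer are positive, $f_\theta(z)>0$ whenever a first-layer neuron is active. By the assumption on $\mu$, such a point lies in $\mathcal A^+$ exactly when its first layer is nonzero. These points form the product of an open orthant with $\mathbb R^j\setminus\{0\}$ for some $j\ge2$, which is path connected. The second claim is immediate. $\square$

On $\mathcal A$, define
$$r(\theta)=\|f_\theta\|,\qquad c_y(\theta)=\frac{\langle y,f_\theta\rangle}{r(\theta)},\qquad \bar L_y(\theta)=\min_{s\in\mathbb R}L_y(s*\theta).$$
Expanding the square gives
$$\bar L_y=L_y(0)-\tfrac12c_y^2,\qquad L_y=\bar L_y+\tfrac12(r-c_y)^2,\qquad c_y=\frac r2-\frac{L_y-L_y(0)}{r}.\tag{3}$$
A nondegenerate pair has $\theta\in\mathcal A$ and $r\neq c_y$. Thus $\theta$ belongs to the open set $\{\omega\in\mathcal A:\bar L_y(\omega)<L_y(\theta)\}$. Let $\Omega_y(\theta)$ be its component in this set, and put $B_y(\theta)=\inf_{\Omega_y(\theta)}\bar L_y$.

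**Lemma A.3.** *On nondegenerate pairs, $B$ is upper semicontinuous and $B_y(\theta)\le L_y^\downarrow(\theta)$.*

Proof. A compact path from $\theta$ in $\Omega_y(\theta)$, preceded by a short segment, lies in $\Omega_{y'}(\theta')$ for all nearby pairs. This gives semicontinuity.

If $L_y(\theta)<L_y(0)$, every path in the definition of the floor stays in $\mathcal A$. Since $\bar L_y\le L_y$, it stays in $\Omega_y(\theta)$, and the inequality follows.

If $L_y(\theta)>L_y(0)$, then $\Omega_y(\theta)$ is a whole component of $\mathcal A$. By Lemma A.2, it contains $\mathcal A^+$ or $(-1)*\mathcal A^+$. As $\bar L_y$ ignores the output sign, $B_y(\theta)=\inf L_y$. $\square$

## B Exploring Signs While Descending

We call the elements of $-\partial L_y(\theta)$ the *forces* at $\theta$. A vector *descends* at $\theta$ if its inner product with every force is positive. A segment descends if its direction descends at all its points. By Lemma A.1a, this condition is open in $y$ and in the endpoints.

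Fix a compact set $K$ of targets and a continuous goal $G:K\to\mathbb R$. A *descent algorithm* starts at a regular point $q$. At each point it receives the *answer* $-\nabla L_y/|\nabla L_y|$. It then chooses the next regular point as a function of the answers so far. It *solves* a set of targets in $m$ steps if, for each of them, it visits a point with $L_y<G(y)$ within $m$ steps and all segments up to that point descend.

**Proposition B.1.** *Let $q$ be regular. Suppose that $(y,q)$ is nondegenerate for all $y\in K$ and that $y\mapsto B_y(q)$ is continuous on $K$. For every $\varepsilon>0$, some descent algorithm solves $K$ in boundedly many steps for the goal $G(y)=B_y(q)+\varepsilon$.*

Proof. **Routes.** Put $M_y=L_y(q)-\bar L_y$. Each $y$ admits a polygonal path from $q$ in $\Omega_y(q)$ whose endpoint has $\bar L_y<B_y(q)+\varepsilon/3$. After a generic perturbation, its corners and almost all its points are regular. The same path serves all nearby targets.

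By compactness, there are finitely many such *routes* and a $\kappa>0$ with two properties. Each $y\in K$ has a *good route*, with an endpoint as above and $M_y\ge4\kappa$ throughout. Moreover, $|L_y(q)-L_y(0)|\ge2\kappa$.

For $\omega$ on a route and $s>0$, call $s*\omega$ *safe* for $y$ if
$$M_y(\omega)\ge2\kappa,\qquad 0\le L_y(q)-L_y(s*\omega)\le\kappa .$$
At safe points, the loss is bounded and differs from $L_y(0)$ by at least $\kappa$. Hence $s$ lies in a fixed interval $[s_-,s_+]\subset(0,\infty)$. By Eq. (3), we also have $|r-c_y|\ge\sqrt{2\kappa}$.

Divide the routes into straight cells with regular endpoints and lengths $\lambda_i\le\lambda$. For given $y$ and $s$, consider all subgradients of $L_y$ at points within $\sqrt\lambda$ of the $i$-th cell rescaled by $s$. Let $o_i$ be the supremum of the diameter of this set over $y\in K\cup\{0\}$ and $s\in[s_-,s_+]$.

The $o_i$ are bounded. At each regular point of a route, the value $o_i$ of its cell tends to zero with $\lambda$, by Lemma A.1a and compactness. Dominated convergence gives
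$$\Delta:=\sum_i\lambda_i(o_i+\sqrt\lambda)\longrightarrow0\qquad(\lambda\to0).$$
All constants below are independent of $\lambda$ and $y$.

**Crossing a cell.** Parameterize the cell by arc length in the direction of travel, as $\omega(x)$ with $0\le x\le\lambda_i$. Put $\Theta(x,s)=s*\omega(x)$, $R(x)=r(\omega(x))$ and $c(x)=c_y(\omega(x))$. At $x=0$, we have $\partial_s(L_y\circ\Theta)=R(sR-c)$. The level curve of the loss has slope
$$\tau(s):=-\frac{\partial_x(L_y\circ\Theta)}{\partial_s(L_y\circ\Theta)}=-\frac{sR'}{R}+\frac{sc'}{sR-c}.\tag{4}$$
The answer at a safe point reveals $\tau(s)$ and the sign $\varsigma$ of $sR-c$.

The algorithm first changes $s$ by $-\varsigma\lambda_i\sqrt\lambda$. From the new value of $s$, it moves straight to
$$\Theta\big(\lambda_i,\ s+\lambda_i(\tau(s)-\varsigma\zeta_i)\big),\qquad \zeta_i=\Gamma(o_i+\sqrt\lambda),$$
where $\Gamma\ge1$ is a constant. The second displacement, divided by $\lambda_i$, equals
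$$(\partial_x\Theta+\tau\,\partial_s\Theta)-\varsigma\zeta_i\,\partial_s\Theta+O(\Gamma\lambda).\tag{5}$$
For small $\lambda$, the segment is shorter than $\sqrt\lambda$. The bracket in Eq. (5) is orthogonal to the gradient at its start, so the product of the bracket with any subgradient on the segment is $O(o_i)$. By Lemma A.1a, the product of $\varsigma\partial_s\Theta$ with such a subgradient lies between two positive constants.

Choose $\Gamma$ large and then $\lambda$ small. Both moves descend, and together they lower the loss by $O(\lambda_i(o_i+\sqrt\lambda))$.

**The search.** Call a target in $K$ *consistent* if it gives all answers received so far. The algorithm walks along each route and back. It turns back early if, at a cell endpoint, some consistent target has $M_{\tilde y}\le3\kappa$. A route on which this never happens is *completed*. Finally, the algorithm picks a consistent $\tilde y$ and walks along the completed route whose endpoint maximizes $M_{\tilde y}$.

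Each cell is crossed at most three times. For small $\lambda$, every $M_y$ varies by less than $\kappa$ on a cell. By induction, all visited points are safe for all consistent targets, and the loss of each falls by $O(\Delta)$ in total.

**What the answers reveal.** Let $y$ be the true target and $\tilde y$ a consistent one. We claim that, at the points visited so far, one of the following holds:

(i) $M_y=M_{\tilde y}+O(\Delta)$ at all of them;

(ii) both $M_y$ and $M_{\tilde y}$ stay within $O(\Delta)$ of their values at $q$.

Suppose that $c'\neq0$ at the start of some crossed cell. By Eq. (4), the answers determine the affine function $s\mapsto(sR-c)/c'$ at two values of $s$, and hence its root. Thus $c_y=c_{\tilde y}$ there, and so $L_y-L_y(0)=L_{\tilde y}-L_{\tilde y}(0)$ there. The last identity then holds up to $O(\Delta)$ at every visited point. Eq. (3) gives (i).

Otherwise, $\tau=-sR'/R$ at every crossing. The bracket in Eq. (5) is then also orthogonal to the gradient of $r^2/2$, which is the loss of the target $0$. Hence $r$ changes by $O(\Delta)$ in total, and Eq. (3) gives (ii).

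**The final descent.** In either case, for small $\lambda$, every consistent target has $M_{\tilde y}>3\kappa$ along the good route of $y$. This route is therefore completed. The claim also shows that the chosen endpoint maximizes $M_y$ among the completed routes up to $O(\Delta)$. It thus has $\bar L_y<B_y(q)+2\varepsilon/3$.

From there, the algorithm changes only $s$, moving $sR$ towards $c$ in steps of a fixed size $\zeta$ with $\zeta^2/2<\varepsilon/3$. The loss is $\bar L_y+\frac12(sR-c)^2$ for all real $s$. Until the goal is met, we have $|sR-c|>\zeta$, so each step descends. Boundedly many steps suffice. $\square$

## C From Algorithms to Trees

**Lemma C.1 (Stability).** *If a compact set $J\subset K$ can be solved from $q$ in $m$ steps, so can a neighborhood of $J$ in $K$.*

Proof. For $m=0$, this is continuity. For $m>0$, let $J'$ be the compact set of $y\in J$ with $L_y(q)\ge G(y)$. The answer at $q$ is defined and continuous near $J'$. Let $J_u\subset J'$ be the targets with answer $u$, and let $q_u$ be their next point. By induction, each nonempty $J_u$ has an open neighborhood $O_u$ on which $[q,q_u]$ descends and which can be solved from $q_u$ in $m-1$ steps.

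Consider the targets within $1/j$ of $J$ that miss their goal at $q$. For large $j$ they are close to $J'$, and we group them by their answers. It suffices to show that, for some $j$, every class lies in a single $O_u$.

Otherwise, choose offending classes whose answers converge to some $u$ along a subsequence. Every sequence of their members has a subsequence converging to a point of $J_u$. So $J_u$ is nonempty and the classes eventually lie in $O_u$, a contradiction. $\square$

A *descent tree* is a finite rooted tree with vertices in $\mathbb R^N$, together with a compact set $I$ of entry directions. Its edges are segments, which may cross for now. Each edge $e$ has a unit direction $d_e$ and carries a closed convex cone $C_e$ such that:

- **(T1)** $d_e\in\operatorname{int}C_e$, and the cones of sibling edges meet only in $0$.
- **(T2)** Every nonzero vector in $C_e$ has a positive inner product with $d_e$ and with the direction of the parent edge. At the root, all vectors of $I$ count as parent directions.

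A target *follows* $e$ if $e$ descends for it and all its forces at the start of $e$ lie in $\operatorname{int}C_e$. The tree *guides* $y$ if $y$ follows a branch from the root to a vertex with $L_y<G(y)$. These conditions are open in $y$ and in the vertices.

**Proposition C.2.** *Suppose that a compact set $J\subset K$ can be solved from $q$ in $m$ steps, and that all vectors of $I$ descend at $q$ for all $y\in J$. For every finite Borel measure on $J$, there is a descent tree with root $q$ and entry directions $I$ that guides all of $J$ up to arbitrarily small measure.*

Proof. We use induction on $m$ and the notation of Lemma C.1. The root alone guides the targets outside $J'$.

For a closed spherical cap $U$ centered at an occurring answer $u$, let $J_U$ be the compact set of targets in $J'$ with answer in $U$. If $U$ is small, then:

- $[q,q_u]$ descends on $J_U$;
- $J_U$ can be solved from $q_u$ in $m-1$ steps, by Lemma C.1;
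- all vectors of $U$ have a positive inner product with all vectors of $U\cup I\cup\{q_u-q\}$.

We use the Vitali covering theorem for Radon measures (Mattila, 1995, Theorem 2.8): a family of closed balls that contains arbitrarily small ones centered at each point of a set has a disjoint subfamily covering almost all of that set. It yields finitely many disjoint caps as above that contain all answers up to small measure. We can use only radii for which the boundary has measure zero.

For each cap, attach an edge from $q$ to $q+tu$, carrying the cone over $U$. Attach a second edge from $q+tu$ to $q_u$, with direction $d$. For small $t>0$, both descend on $J_U$, and $u\cdot d>0$. Give the second edge the cone
$$\{F:\ F\cdot u\ge\gamma|F|,\ F\cdot d\ge\gamma|F|\}.$$
For small $\gamma>0$, its interior contains $d$ and all forces of $J_U$ at $q+tu$. Conditions (T1) and (T2) hold, and targets with answers in the interior of $U$ follow both edges. Apply the induction hypothesis to $J_U$ at $q_u$ with entry direction $d$. $\square$

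## D Proof of Theorem 4.1

The following shear is the only building block of $g$. Fix a smooth function $\chi$ supported in $[-2,2]$ with $\chi'(-1)>0>\chi'(1)$.

**Lemma D.1 (Walls).** *Let $V$ be a smooth vector field and $h$ a smooth function on an open set, with $V\cdot\nabla h=0$. Let $\psi$ be a smooth cutoff compactly supported in this set, and put*
$$g(\xi)=\xi+\eta^2\,\psi(\xi)\,\chi\big(h(\xi)/\eta^3\big)\,V(\xi).$$
*As $\eta\to0$, we have $\det Dg=1+O(\eta)$ and*
$$Dg^\top F=F+\eta^{-1}\psi\,\chi'(h/\eta^3)\,(V\cdot F)\,\nabla h+O(\eta^2|F|).\tag{6}$$
*Consider a region where $\psi=1$, $|\nabla h|$ is bounded below, the forces $F$ at $g(\xi)$ are bounded, and $V\cdot F$ has a fixed sign and is bounded away from zero. For small $\eta$, no solution of Eq. (1) passes from $h=-2\eta^3$ to $h=2\eta^3$ within this region.*

Proof. Write $g=\mathrm{id}+\phi V$. Then $Dg=Q+V\nabla\phi^\top$, where $Q=\mathrm{Id}+O(\eta^2)$ and $\nabla\phi=\eta^{-1}\psi\chi'\nabla h+O(\eta^2)$. This gives Eq. (6). Since $V\cdot\nabla h=0$, it also gives
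$$\det Dg=\det Q\,\big(1+\nabla\phi\cdot Q^{-1}V\big)=1+O(\eta).$$
If $V\cdot F>0$, the term of order $\eta^{-1}$ forces $\dot h<0$ near the level $h=\eta^3$. If $V\cdot F<0$, it does so near $h=-\eta^3$. $\square$

We now prove the theorem. To *discard* means to remove pairs of arbitrarily small probability and pass to a compact subset of the rest. We do so finitely often, with total probability below $\varepsilon$. What remains is $\mathcal K$.

### Step 1: Collecting the initializations

A *spindle* with center $o$, size $l$, unit axis $b$ and aperture $\alpha\le1/2$ is the union of the arcs
$$x\mapsto o+l\big(xb+(1-x^2)v\big),\qquad |x|\le1,$$
over all labels $v\perp b$ with $|v|\le\alpha$. Its tips are $o\pm lb$.

Let $b(\theta)=(0,a)/|a|$. By nondegeneracy, one of $\pm b(\theta_0)$ descends at $\theta_0$. After discarding, Lemmas A.1a and A.3 give an $\alpha>0$ with the following property. Consider any sufficiently small spindle of aperture $\alpha$ that contains $\theta_0$ and has its axis within $\alpha$ of $b(\theta_0)$. All its arcs descend towards one tip $q$, which we call the *lower tip* for $y$. The pair $(y,q)$ is nondegenerate, and
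$$B_y(q)<B_y(\theta_0)+\varepsilon/2\le L_y^\downarrow(\theta_0)+\varepsilon/2 .\tag{7}$$

The interiors of finitely many disjoint spindles of this kind, with regular tips, cover the initializations up to small probability. To see this, take a lattice $t\mathbb Z^N$ and a uniformly random shift in $[0,t]^N$. For each lattice point $p$ near the initializations, center a spindle of size $t/3$ and axis $b(p)$ at the shifted point.

Almost surely, the tips are regular and the boundaries have probability zero. Each spindle contains a central ball of radius proportional to $t$, so each initialization is covered with probability bounded below independently of $t$. For small $t$ and a suitable shift, the spindles inside a given open set therefore cover a fixed fraction of its probability. Repeat on the complement of the spindles already chosen, and discard the remainder.

### Step 2: Attaching trees

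At each tip $q$, consider the targets of the pairs that start in its spindle and have $q$ as their lower tip. By Lusin's theorem, we may discard so that $B_y(q)$ is continuous on this compact set. Apply Propositions B.1 and C.2 with goal $B_y(q)+\varepsilon/2$. As entry directions $I$, use the tangents with which the arcs arrive at $q$. The spindle lies in $q-\mathbb R_+I$, so by (T2) it meets the cones at the root only in $q$.

After discarding, the pairs form finitely many compact groups. Each group starts in the interior of one spindle and follows one branch to its goal. All strict inequalities then hold with uniform margins and survive small movements of the vertices.

Move the non-root vertices independently by small random vectors with a density. Since $N\ge3$, almost surely edges meet only in common vertices, and an edge contains a tip only if it starts there. Likewise, a fixed open arc of a spindle almost surely misses all edges. By Fubini's theorem, we can fix the perturbation so that this holds for the arc through almost every initialization.

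Near a tip, the spindle meets the edges only in the tip. Hence the labels of the open arcs that miss all edges form an open set. After discarding, the labels of the initializations form a compact subset of it. Choose a smooth function $h(v)$ that is negative on this subset, has $0$ as a regular value, and for which $\{h\le0\}$ has a compact neighborhood in the open set.

Let $S$ be the union of the closed arcs with labels in this neighborhood. Away from the tips, we regard $h$ as a function on the spindle. The tangent field $V$ of the arcs satisfies $V\cdot\nabla h=0$.

### Step 3: Turning edges into funnels

Let $e$ run from $p$ to $q$. By (T2), $F\cdot d_e\ge\gamma|F|$ on $C_e$ for some $\gamma\in(0,1]$. Choose a closed convex cone $C_e'$ with $C_e'\setminus\{0\}\subset\operatorname{int}C_e$. Its interior must contain $d_e$ and the forces at $p$ of the groups that use $e$. For small $\rho>0$, define
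$$T_e=\{\xi\in p+C_e:\ |\xi-p|\le3\rho/\gamma,\ |\xi-q|\ge|p-q|-\rho\},\qquad T_e'=T_e\cap(p+C_e').$$
On $T_e$, we have $|\xi-q|^2\le|p-q|^2-\gamma|p-q||\xi-p|$. So $T_e$ in fact lies within $2\rho/\gamma$ of $p$.

The *mouth* is the part of $T_e$ on the sphere $|\xi-q|=|p-q|-\rho$. The *funnel* $A_e$ is the union of the segments from the mouth to $q$. The set $A_e\cup T_e$ lies in $p+C_e$ and within $O(\rho)$ of the edge. On it, the field $V=(q-\xi)/|q-\xi|$ equals $d_e+O(\rho)$.

Call the sets $S$ and $A_e\cup T_e$ the *pieces*. By Step 2, (T1) and (T2), we can fix $\rho$ so small that distinct pieces meet only in common vertices. We can also ensure the following for each group that uses $e$:

- The forces within $3\rho/\gamma$ of $p$ lie in a fixed compact convex subset of $\operatorname{int}C_e'$.
- $V\cdot F$ is bounded below by a positive constant for the forces on and near $A_e$.

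The set $T_e'$ meets the mouth in a compact subset of its relative interior. Choose a smooth function $h$ on the sphere that is negative on this subset, has $0$ as a regular value, and is nonpositive only in the interior of the mouth. Extend it constantly along rays from $q$. Again, $V\cdot\nabla h=0$.

### Step 4: The reparameterization

Every vertex $q$ is the end of exactly one set $S$ or $A_e$, which we call its incoming set. Integrating along arcs or rays gives a constant $\gamma'>0$ such that
$$L_y(\xi)\ge L_y(q)+\gamma'|\xi-q|\tag{8}$$
on this set, for every group whose branch contains $q$. Fix $\rho'<\rho$ such that the closed $\rho'$-ball around $q$ meets no other set $S$ or $A_e$, and such that the forces of these groups are nonzero on and near the ball.

Next choose $\delta\ll\rho'$. The *wall* of a set $S$ or $A_e$ is its part with $h=0$, minus the open $\delta$-balls around its tips or its endpoint. Each wall is compact. It is disjoint from the other pieces, from all $T_e'$, from the initializations, and from the $\rho'$-balls of vertices at which its set does not end.

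For each wall, choose a cutoff $\psi$ that equals $1$ near it. Take the supports so close to the walls that they are pairwise disjoint and avoid the same sets. Let $g$ be the identity plus the sum of the corresponding perturbations of Lemma D.1. We choose $\eta$ last.

For small $\eta$, the map $g$ is a local diffeomorphism that is the identity outside a compact set. It is thus proper, hence a covering of $\mathbb R^N$, hence a diffeomorphism. It satisfies $|g-\mathrm{id}|=O(\eta^2)$ and fixes the initializations.

### Step 5: The trajectory follows its branch

Fix a pair in $\mathcal K$ and any solution. By Eq. (2), the solution must leave every compact set on which $L_y\circ g$ has no critical point.

**Inside the spindle.** The solution starts in the part of $S$ where $h\le2\eta^3$ and both tips are at distance at least $\delta$. It must leave this part, and by Lemma D.1 it cannot cross the wall. For small $\delta$, the loss near the upper tip exceeds $L_y(\theta_0)$. So the solution comes within $\delta$ of the lower tip.

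**Leaving a vertex.** Suppose that the solution comes within $\delta$ of a vertex $p$ of its branch, and let $e$ be the next edge. From then on, its loss is at most $L_y(p)+C\delta$.

For tight cutoffs and small $\eta$, Eq. (8) gives $L_y(g(\xi))\ge L_y(p)+\gamma'|\xi-p|/2$ on the support of the incoming cutoff. Later visits to this support thus occur within $C'\delta$ of $p$, where $C'\ge1$ is independent of $\delta$ and $\eta$.

The solution must leave the $\rho'$-ball around $p$. Between its last preceding visit to the $C'\delta$-ball and this exit, it meets no support. Its velocity is then a force, and so lies in a fixed compact convex subset of $\operatorname{int}C_e'$. Since $\delta\ll\rho'$, the exit point lies in the interior of $T_e'$.

The map $g$ is the identity near $T_e'$. The solution therefore remains in $p+\operatorname{int}C_e'$ and advances along $d_e$ until it reaches the mouth. There, $h<-2\eta^3$.

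**Inside a funnel.** Let $q$ be the endpoint of $e$. By Eq. (6) and $V\cdot\nabla h=0$,
$$\tfrac d{dt}|\xi_t-q|=-V\cdot F+O(\eta^2),$$
which is negative and bounded away from zero. By Lemma D.1, the solution cannot cross the wall. So it comes within $\delta$ of $q$.

By induction, $\theta_t$ comes within $2\delta$ of the last vertex of its branch. For small $\delta$, the goal is met there. Eq. (7) then gives $L_y(\theta_t)<L_y^\downarrow(\theta_0)+\varepsilon$, and Eq. (2) preserves this bound. The lower bound is Proposition 3.1. $\square$

## E Proof of Corollary 4.4

Step 5 uses only the chain rule and uniform strict bounds on forces and loss differences. There is thus a $\beta>0$ such that it applies to any loss $\hat L$ that satisfies the chain rule, provided $\hat L-L_y$ is $\beta$-Lipschitz on a fixed ball around the construction. The solution then still comes within $2\delta$ of the last vertex, where $L_y$ meets the goal.

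The empirical loss $\hat L$ is semialgebraic and locally Lipschitz, so it satisfies the chain rule. For almost all $\theta$, its gradient is the sample mean of the backpropagated gradients, and $\nabla L_y$ is their expectation. The backpropagated gradient is a semialgebraic function of $\theta$, the input $z$ and the label $Y$. Its coordinates therefore form VC-subgraph classes indexed by $\theta$. On the ball, they have the integrable envelope $C|z|(|z|+|Y|)$.

Such classes satisfy the uniform strong law of large numbers (van der Vaart and Wellner, 1996, Theorems 2.4.3 and 2.6.7). Hence the Lipschitz constant of $\hat L-L_y$ on the ball tends to zero almost surely. $\square$
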